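# Testing Does Not Determine the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds for estimating a functional $T(F)$ from $n$ i.i.d. observations are nearly always proved by reduction to testing. Donoho and Liu showed that, for real $T$ and under a regularity condition, a bound based on testing two composite hypotheses is attainable. We ask whether some testing bound always gives the right rate.

The answer is no. For each $\varepsilon\in(0,1)$ we construct a class of densities on the line, bounded by 1, in which any family of composite hypotheses separated by $\Delta$ in supremum norm can be tested with error at most $\varepsilon^n/\Delta$. More generally, every 1-Lipschitz functional of the density with values in $L_1$ can be estimated with risk at most $\varepsilon^n$. Yet the minimax risk for estimating the density in supremum norm is $1/2$ at every sample size, which is the risk of ignoring the data.

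Thus the methods of Le Cam, Fano and Assouad, even with arbitrary mixtures as hypotheses, can all give exponentially small bounds in a problem with no uniformly consistent estimator. For real functionals, in contrast, a suitably widened testing bound is attainable to within universal constants, with no regularity condition.

**Key words and Phrases:** Minimax Lower Bounds, Composite Hypotheses, Rates of Convergence, Density Estimation, Supremum Norm, Concentration of Measure.

**AMS Subject Classification:** Primary 62G20. Secondary 62C20, 62G07.

## 1. Introduction

Suppose we observe $X_1,\dots,X_n$ i.i.d. from an unknown member $F$ of a class $\mathbf F$ and wish to estimate $T(F)$. The standard way to show that this is hard has two steps. One selects hypotheses on which $T$ takes well separated values, and one shows that no test can tell them apart. See Yu (1997) and Tsybakov (2009, Chapter 2).

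Donoho and Liu (1988), hereafter [DL], proposed that nothing is lost in this reduction. They defined a bound $\Delta_A$ from the difficulty of testing $T(F)\le t$ against $T(F)\ge t+\Delta$. Under a regularity condition on $\Delta_A$, they proved it attainable for every bounded real functional. Le Cam (1973) and Birgé (1983) had earlier built estimators of an entire density from tests. Together these results suggest a general principle: *if estimation is hard, then some separated hypotheses are hard to test.*

We show that this principle is false, and that its failure can be complete.

**Theorem 1.1.** *Let $0<\varepsilon<1$. There is a countable class $\mathbf F$ of probability densities on the real line, with values in $[0,1]$, for which the following hold at every $n\ge1$.*

*(a) Let $\mathbf F_0$ be any nonempty subclass, and let $\phi$ map $\mathbf F_0$ into an $L_1$ space, with $\|\phi(f)-\phi(g)\|_1\le\|f-g\|_\infty$. Then there is an estimator $\phi_n$, with values in $\phi(\mathbf F_0)$, such that*
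$$\sup_{f\in\mathbf F_0}E_f\|\phi_n-\phi(f)\|_1\le\varepsilon^n. \tag{1.1}$$

*(b) For estimating the density itself,*
$$\inf_{f_n}\sup_{f\in\mathbf F}E_f\|f_n-f\|_\infty=\tfrac12 . \tag{1.2}$$

The constant function $1/2$ attains (1.2). Part (a) covers real and Hilbert-valued Lipschitz functionals, since separable Hilbert space embeds isometrically in $L_1$. It also covers tests among any number of separated composite hypotheses, and Assouad's hypercubes. In particular, a single observation suffices to estimate any one Lipschitz functional with risk $\varepsilon$, while no number of observations lowers the minimax risk for the density.

In section 2 we define the strongest bound obtainable from two composite hypotheses. We show that it is always attainable for real functionals, and we derive the consequences of Theorem 1.1 for the classical methods.

In section 3 we build an experiment in which $k$ observations cannot distinguish a parameter from one of its "twins". Any subproblem that is hard for one observation must contain a very long path of confusable parameters. There is an obstacle here. The parameters compatible with one observation form a subclass that must remain hard for $k-1$ more, so hard subproblems occur at $k$ different scales. The construction confines them to $k$ scales, separated by gaps as wide as we like.

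In section 4 we use these gaps to put a metric on the parameters. Twins are far apart in this metric, but no Lipschitz map into $L_1$ can make a large jump at every step of a long path. Section 5 assembles the densities. The proof of one lemma is deferred to section 6.

Earlier work on attainability is mostly positive. Besides the papers above, Yang and Barron (1999) give conditions under which Fano's method is sharp. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021) remove the regularity condition of [DL] for linear functionals on convex classes. The known negative results concern restricted families of tests. For example, Ritov and Bickel (1990) show that two-point tests miss the rate for $\int f^2$, and they prove this with a composite test. We know of no earlier example in which every test between separated hypotheses misses the rate.

Several of our tools come from other fields.

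- The group of section 3 is a truncated form of the representation of Magnus (1935). Related finite groups, whose cosets have no short cycles, were built by Januszkiewicz and Świątkowski (2006) and Otto (2012).
- The metric uses the randomly shifted distances of Linial and Saks (1993) and Miller, Peng and Xu (2013), and the deletion method of Erdős (1959).
- The use of a spectral gap to constrain maps into $L_1$ follows Linial, London and Rabinovich (1995).

## 2. The Testing Bound

Let $\mathbf F$ be dominated, and let $T$ take values in a metric space with distance $d$. Write $\pi(P,Q)=\int\min(dP,dQ)$ for the testing affinity. For sets of measures, $\pi$ denotes the supremum over pairs. For $\mathbf A\subset\mathbf F$, let $\operatorname{conv}\mathbf A^{(n)}$ be the set of finite mixtures of $n$-fold products of members of $\mathbf A$. Put
$$\alpha(n,\Delta)=\sup_{\mathbf A,\mathbf B}\ \pi\big(\operatorname{conv}\mathbf A^{(n)},\operatorname{conv}\mathbf B^{(n)}\big), \tag{2.1}$$
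where the supremum is over subclasses with $d(T(F),T(G))>\Delta$ for all $F\in\mathbf A$, $G\in\mathbf B$. The quantity $\alpha_A$ of [DL] is defined similarly for real $T$, but only from the hypotheses $T\le t$ and $T\ge t+\Delta$. Finally, allowing randomized estimators, let
$$Q(n,\delta)=\inf_{T_n}\sup_{F}P_F\{d(T_n,T(F))>\delta\}.$$

### 2.1. Real functionals

**Theorem 2.1.** *In any metric space, $Q(n,\delta)\ge\frac12\alpha(n,2\delta)$. If $T$ is real, then also $Q(n,3\Delta)\le8\,\alpha(n,\Delta)$.*

**Proof.** For the first claim we may take $\mathbf A$ and $\mathbf B$ finite. Accept $\mathbf A$ when $T_n$ is within $\delta$ of $T(\mathbf A)$. This test errs only if $d(T_n,T(F))>\delta$.

For the second we use the minimax theorem (Le Cam 1986, Chapter 2; Strasser 1985). For a dominated experiment, a compact metric decision space and a bounded lower semicontinuous loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors. We apply this with decision space $[-\infty,\infty]$.

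Fix such a prior. Let $F$ be drawn from the prior, and $F'$ from the posterior given the data. Let $p$ be the marginal density of the data, and $p_{\mathbf A}$ the part of it contributed by $\mathbf A$. For any pair allowed in (2.1),
$$P\{F\in\mathbf A,\ F'\in\mathbf B\}=\int\frac{p_{\mathbf A}\,p_{\mathbf B}}{p}\le\int\min(p_{\mathbf A},p_{\mathbf B})\le\alpha(n,\Delta). \tag{2.2}$$

We now choose the pair at random, as in Rao (1999). With $Y$ uniform on $[0,4\Delta)$, consider the intervals $[Y+4\Delta j,\ Y+4\Delta j+3\Delta)$, $j\in\mathbb Z$. Assign the preimage under $T$ of each interval to $\mathbf A$ or to $\mathbf B$ by a fair coin. Two values more than $3\Delta$ apart are both covered with probability at least $1/2$, and never by the same interval. Averaging (2.2) gives
$$\tfrac18P\{|T(F')-T(F)|>3\Delta\}\le\alpha(n,\Delta).\qquad\square$$

Half-lines alone would not suffice here. Let $\theta$ be a finitely supported binary sequence, let $T=\sum\theta_i3^{-i}$, and let each observation reveal each digit independently with probability $1/2$. Given $t\ge0$, let $\tau$ be the lexicographically largest binary sequence with $\sum\tau_i3^{-i}\le t$. Fill in the unseen digits from $\tau$, and compare the result with $\tau$. This decides whether $T\le t$, and errs only if the first digit where $\theta$ and $\tau$ differ is unseen.

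Hence $\alpha_A(n,\Delta)\le2^{1-n}$ for every $\Delta>0$, and at any fixed level the bound $\Delta_A$ is zero for large $n$. But under the uniform prior on the first $2^{n+1}$ digits, no procedure recovers all of them with probability above $1/e$. So for each $n$ we have $Q(n,\delta)\ge1/2$ for some $\delta>0$.

### 2.2. General functionals

**Corollary 2.2.** *Let $\mathbf F$ be the class of Theorem 1.1.*

*(i) Given any subclasses at mutual supremum distance at least $\Delta$, there is a test which selects the true one with error probability at most $\varepsilon^n/\Delta$, uniformly over their union.*

*(ii) Let $\mathbf F_\omega$, $\omega\in\{0,1\}^r$, be subclasses such that $\mathbf F_\omega$ and $\mathbf F_{\omega'}$ are at distance at least $\delta\|\omega-\omega'\|_1$. Then some estimator $\hat\omega$ has $\delta E\|\hat\omega-\omega\|_1\le\varepsilon^n$, uniformly over their union.*

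**Proof.** Apply Theorem 1.1(a). In (i), let $\phi$ equal $\Delta/2$ times the $j$-th unit vector of $\ell_1$ on the $j$-th subclass. In (ii), let $\phi=\delta\omega$ on $\mathbf F_\omega$. $\square$

The methods of Le Cam and Fano bound the risk below by $\Delta/2$ times the minimax error in (i). The method of Assouad (1983) bounds it below by half the minimax risk in (ii). So for this class none of them yields more than $\varepsilon^n$, however the hypotheses and priors are chosen.

## 3. An Experiment Whose Hard Subproblems Are Large

### 3.1. The experiment

Fix integers $M>k\ge1$. We call the numbers $1,\dots,M$ *colors*. A *letter* is a set of $k$ colors, so there are $L=\binom Mk$ letters. A *word* is a finite sequence of letters, and a *subword* is a run of consecutive letters.

Let $\ell_0,\dots,\ell_{k-1}\ge2$ be integers, to be chosen in section 4. Put
$$\lambda_k=1,\qquad \lambda_j=\ell_j\lambda_{j+1}\quad(0\le j<k).$$
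A nonempty word whose letters have exactly $j$ colors in common is *overlong* if its length exceeds $\lambda_j$. A word is *allowed* if it has no overlong subword. Single letters are allowed, and no allowed word is longer than $\lambda_0$.

Consider formal sums of allowed words with coefficients modulo 2. Multiply words by concatenation, taking the product to be zero when it is not allowed. This is a quotient of the free associative algebra on the letters, and the empty word is its unit $1$.

Let $\Theta$ be the set of elements $1+y$, where $y$ is a sum of nonempty words. Every such $y$ is nilpotent, so $\Theta$ is a finite group. Let $\Gamma_i$ be the subgroup in which every letter appearing in $y$ contains the color $i$.

The parameter is $\theta\in\Theta$. **An observation is a uniformly random color $i$ together with the coset $\theta\Gamma_i$.** We record two properties.

**(P1)** Cosets of $k+1$ different colors determine $\theta$, because no letter contains $k+1$ colors.

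**(P2)** For a letter $S$, call $\theta(1+S)$ a *twin* of $\theta$. It differs from $\theta$, but has the same coset for every color in $S$. The word $SS$ is overlong, so $(1+S)^2=1$, and $\theta\mapsto\theta(1+S)$ splits $\Theta$ into pairs.

For $0\le j<k$, define a graph $G_j$ on $\Theta$. Distinct $x,y$ are joined if $x^{-1}y$ or $y^{-1}x$ involves only words of length at most $\lambda_{j+1}$. The degrees of $G_j$ are at most
$$a_j=2^{\,1+(L+1)^{\lambda_{j+1}}}. \tag{3.1}$$
It is essential that $a_j$ does not depend on $\ell_j,\ell_{j-1},\dots,\ell_0$. Below, a *path* in a graph always has distinct vertices.

### 3.2. Admissible walks

An *arc* of color $i$ from $x$ to $y$ is a triple $e=(x,y,i)$ with $x\ne y$ and $x\Gamma_i=y\Gamma_i$. Order words by length, and words of equal length lexicographically. Let $W(e)$ be the largest word occurring in $x^{-1}y$. It is nonempty, and all its letters contain $i$.

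Suppose $e$ ends where $e'$ begins. The pair $(e,e')$ is *admissible* if the color of $e'$ is not in the last letter of $W(e)$, and the color of $e$ is not in the first letter of $W(e')$. An *admissible walk* is a sequence of arcs in which every consecutive pair is admissible.

**Lemma 3.1.** *Every infinite admissible walk contains, for some $0\le j<k$, a run of $\ell_j$ consecutive vertices which is a path in $G_j$.*

**Proof.** Let the arcs be $e_1,e_2,\dots$, with colors $i_1,i_2,\dots$. Choose $a\le b$, with $b-a$ as small as possible, so that $W(e_a)\cdots W(e_b)$ is not allowed. Then $b>a$. This word has an overlong subword $V$, and by minimality $V$ begins in $W(e_a)$ and ends in $W(e_b)$. Let $I$ be the set of colors common to the letters of $V$, and let $j=|I|$.

For $a\le r\le b$, the word $V$ includes the first letter of $W(e_{r+1})$ or the last letter of $W(e_{r-1})$. By admissibility, $i_r\notin I$. The piece of $V$ inside $W(e_r)$ therefore has at least $j+1$ common colors. So $j<k$, and since that piece is not overlong, its length is at most $\lambda_{j+1}$. As $V$ is longer than $\ell_j\lambda_{j+1}$, we get $b-a\ge\ell_j$.

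For $a<r<b$ the piece is all of $W(e_r)$, so $e_r$ joins neighbors in $G_j$. The arcs $e_{a+1},\dots,e_{b-1}$ visit $b-a$ vertices, and it remains to show that these are distinct.

Let $x$ be the start of $e_r$ and $y$ the end of $e_{r'}$, where $a<r\le r'<b$. Write $x^{-1}y$ as the product of the increments along these arcs, and expand. The term $W(e_r)\cdots W(e_{r'})$ is strictly larger than every other term. It is nonempty, and it is allowed by the minimality of $b-a$. Hence $x^{-1}y\ne1$. $\square$

The next lemma says that a set of arcs with no such walk causes little statistical trouble.

**Lemma 3.2.** *Let $R$ be a set of arcs, closed under reversal, which contains no infinite admissible walk. Then there are sets $B(x)$, $x\in\Theta$, of at most $4k$ colors each, such that*
$$(x,y,i)\in R\ \Longrightarrow\ i\in B(x)\cup B(y). \tag{3.2}$$

**Proof.** All arcs in this proof belong to $R$. An admissible walk cannot repeat an arc, since it could then be continued periodically. So we may define the *height* of $e$ as the greatest number of arcs in an admissible walk ending with $e$. Heights are at least 1, and increase strictly along admissible pairs.

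Let $\tau(x)\ge0$ be the least integer such that the arcs entering $x$ with height above $\tau(x)$ carry at most $2k$ colors. We claim that the arcs leaving $x$ with height at most $\tau(x)$ also carry at most $2k$ colors.

If not, then $\tau(x)\ge1$. We can then pick $2k+1$ entering arcs of distinct colors with height at least $\tau(x)$, and $2k+1$ leaving arcs of distinct colors with height at most $\tau(x)$. None of the resulting $(2k+1)^2$ pairs is admissible. But the last letter of an entering arc excludes at most $k$ pairs, and so does the first letter of a leaving arc. This accounts for only $2k(2k+1)$ pairs, which proves the claim.

Let $B(x)$ be the union of these two sets of colors. If $(x,y,i)\in R$ and $i\notin B(x)\cup B(y)$, then its height exceeds $\tau(x)$ and is at most $\tau(y)$. Thus $\tau(x)<\tau(y)$. The reversed arc gives $\tau(y)<\tau(x)$, a contradiction. $\square$

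## 4. A Metric That Hides Large Subproblems

For a graph $H$, let $d_H$ be the graph distance, infinite between components. Call a sequence of vertices $x_1,\dots,x_\ell$ *$(H,m)$-flat* if every map $\phi$ from its terms into an $L_1$ space which satisfies
$$\|\phi(x)-\phi(y)\|_1\le\min(d_H(x,y),m)$$
has $\|\phi(x_t)-\phi(x_{t+1})\|_1\le146$ for some $t$. Flatness persists when $H$ is enlarged or $m$ is decreased.

One can add edges to $H$ so as to make long paths flat, while rarely bringing a given distant pair close together.

**Lemma 4.1.** *Given positive integers $a,h,m$ and $\xi>0$, there are integers $\ell\ge2$ and $h'$ with the following property. Let $G$ and $H$ be graphs on the same finite set, with degrees at most $a$ and $h$ respectively. Then there is a random graph $H'\supseteq H$ on this set, with degrees at most $h'$, such that:*

*(i) if $d_H(x,y)\ge2m$, then $P\{d_{H'}(x,y)<m\}\le\xi$;*

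*(ii) for each $x$, with probability at least $1-\xi$, every path in $G$ with $\ell$ vertices starting at $x$ is $(H',m)$-flat.*

The proof is in section 6. Since $\ell$ and $h'$ do not depend on the size of the vertex set, the lemma can be iterated.

**Lemma 4.2.** *Given $k$, $M$ and $m$, the integers $\ell_j$ can be chosen so that the following holds. There are a graph $H$ on $\Theta$ and a set $\Theta'\subset\Theta$, with $|\Theta\setminus\Theta'|\le|\Theta|/k$, such that for every $x\in\Theta'$:*

*(i) every twin $y$ of $x$ has $d_H(x,y)\ge m$;*

*(ii) for each $j$, every path in $G_j$ with $\ell_j$ vertices starting at $x$ is $(H,m)$-flat.*

**Proof.** Put $\xi=1/(k^2(L+1))$ and $h_k=1$. For $j=k-1,\dots,0$ in turn, let $\ell_j,h_j$ be the integers supplied by Lemma 4.1 for $(a_j,h_{j+1},2^jm,\xi)$. By (3.1), $a_j$ is already determined at that stage. These choices fix $\Theta$ and the graphs $G_j$.

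Let $H_k$ have no edges. For $j=k-1,\dots,0$, obtain $H_j$ by applying Lemma 4.1 to $G_j$ and $H_{j+1}$, with $2^jm$ in place of $m$. Put $H=H_0$.

Fix $x$. Each of its $L$ twins starts at infinite distance from $x$. With probability at least $1-k\xi$, a given twin remains at distance at least $2^jm$ in every $H_j$. Property (ii) fails at $x$ with probability at most $k\xi$. So $x$ violates (i) or (ii) with probability at most $k(L+1)\xi=1/k$.

Choose an outcome in which the violating vertices form a fraction at most $1/k$, and let $\Theta'$ consist of the others. $\square$

## 5. Non-attainability in the Supremum Norm

We now prove Theorem 1.1.

### 5.1. The densities

For each $k\ge4$, put
$$M=\lceil128k/\varepsilon^2\rceil,\qquad m=146L,\qquad s=\min(\varepsilon^2/32,\ k^{-2}).$$
Take $\Theta$, $\Theta'$ and $H$ from Lemma 4.2, and define the metric $d=\min(d_H,m)/m$ on $\Theta$.

Choose disjoint half-open intervals of the line as follows. There is a *long* interval, of length $m$, for each pair consisting of a color $i$ and a left coset of $\Gamma_i$. There are two *short* intervals, each of length $s/|\Theta|$, for each $z\in\Theta$. For $\theta\in\Theta'$, define $f_\theta$ to be

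- $(1-s)/(Mm)$ on the long interval of $(i,\theta\Gamma_i)$, for each color $i$;
- $d(\theta,z)$ on the first short interval of $z$, and $1-d(\theta,z)$ on the second;
- zero elsewhere.

This is a probability density with values in $[0,1]$. With probability $1-s$ an observation falls in a long interval. We then call it *regular*, and it is equivalent to one observation of section 3.

On the short intervals the largest difference between $f_\theta$ and $f_{\theta'}$ is $d(\theta,\theta')$. On the long intervals it is at most $1/m$, which is no more than $d(\theta,\theta')$ when $\theta\neq\theta'$. Hence
$$\|f_\theta-f_{\theta'}\|_\infty=d(\theta,\theta'). \tag{5.1}$$

Let $\mathbf F_k=\{f_\theta:\theta\in\Theta'\}$. Use disjoint intervals for different $k$, and put $\mathbf F=\bigcup_{k\ge4}\mathbf F_k$.

### 5.2. Lipschitz functionals are easy

One observation reveals $k$, so we may assume $\mathbf F_0\subset\mathbf F_k$. Identify $\mathbf F_0$ with a set $\Theta_0\subset\Theta'$. Let $R$ be the set of arcs $(x,y,i)$ with $x,y\in\Theta_0$ and $\|\phi(x)-\phi(y)\|_1>146/m$.

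Suppose $R$ contained an infinite admissible walk. Lemma 3.1 would give a path in some $G_j$, with $\ell_j$ vertices in $\Theta_0$, along which every step of $m\phi$ exceeds 146. By (5.1), this contradicts Lemma 4.2(ii). So Lemma 3.2 supplies sets $B(x)$ satisfying (3.2).

Call $y\in\Theta_0$ *plausible* if it lies in all the observed cosets, and more than half of the $n$ observations are regular with color outside $B(y)$. Let $\hat\theta$ be a plausible point if there is one, and any point of $\Theta_0$ otherwise. Put $\phi_n=\phi(\hat\theta)$.

Let $\theta$ be the true parameter, and put $q=s+4k/M\le\varepsilon^2/16$. An observation is irregular or has color in $B(\theta)$ with probability at most $q$. So $\theta$ fails to be plausible with probability at most $2^nq^{n/2}$. In that event the loss is at most 1.

If $\theta$ is plausible, so is $\hat\theta$. Some regular observation then has a color $i$ outside $B(\theta)\cup B(\hat\theta)$. By (3.2), $(\theta,\hat\theta,i)\notin R$, so the loss is at most $146/m$. By (P1) the loss is zero unless at most $k$ colors were seen, and that has probability at most $L(s+k/M)^n\le Lq^n$. Therefore
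$$E_\theta\|\phi_n-\phi(\theta)\|_1\le(4q)^{n/2}+\frac{146}{m}Lq^n\le2(\varepsilon/2)^n\le\varepsilon^n .$$
This proves (1.1).

### 5.3. The density is not estimable

Let $k\ge\max(n,4)$, and give $\theta$ the uniform prior on $\Theta'$. All observations are regular with probability at least $1-ns\ge1-1/k$. Condition on this event and on the observed colors. Both are independent of $\theta$.

Choose a letter $S$ containing these colors. By (P2), $\theta$ and $\theta(1+S)$ give the data the same conditional law whenever both lie in $\Theta'$. Their densities are then at distance 1, by Lemma 4.2(i) and (5.1). So any estimator has average loss at least $1/2$ on such a pair.

The fraction of $\Theta'$ whose partner is outside $\Theta'$ is at most $1/(k-1)$. Hence
$$\inf_{f_n}\sup_{f\in\mathbf F_k}E_f\|f_n-f\|_\infty\ge\frac12\Big(1-\frac1k\Big)\Big(1-\frac1{k-1}\Big)=\frac12-\frac1k. \tag{5.2}$$
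Let $k\to\infty$. Since the constant estimator $1/2$ has loss at most $1/2$, we obtain (1.2). This completes the proof of Theorem 1.1. $\square$

### 5.4. Totally bounded classes

Total boundedness does not restore the principle.

**Corollary 5.1.** *Let $r_n\in(0,1]$ tend to zero. There is a class of densities, totally bounded in supremum norm, which satisfies Theorem 1.1(a) and has minimax risk at least $r_n/4$ for every $n\ge4$.*

**Proof.** Replace each $f\in\mathbf F_k$ by $x\mapsto r_kf(r_kx)$, and translate the classes so that their supports remain disjoint. Distances within $\mathbf F_k$ are multiplied by $r_k\le1$, so section 5.2 still applies. The lower bound is (5.2) with $k=n$. Each $\mathbf F_k$ is finite and lies within $r_k$ of zero, so the union is totally bounded. $\square$

These classes have enormous metric entropy and are not convex. Our argument does not decide whether the bound (2.1) is attainable to within constants for convex classes, or for $L_2$ loss.

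## 6. Proofs

### Proof of Lemma 4.1

Put
$$p=\frac1{4h},\qquad\beta=\frac{p^{2m}}2,\qquad\gamma=\frac{\beta}{4m},\qquad\zeta=\frac1{4m},\qquad K=(h+1)^{4m}.$$
Choose an integer $D$ so large that, with $\kappa=2/(\zeta\gamma^2D)$,
$$e^{-\beta^2D/2}\le\xi,\qquad 2a^{4K}\sqrt\kappa\le\tfrac12. \tag{6.1}$$
Let $\Omega=\{0,\dots,2m\}^D$. Next choose a positive integer $N$ with $2^{|\Omega|+1-N}\le\xi$. Finally put $\ell=4KN$ and $h'=h+(a+1)^\ell$.

**Step 1: random labels.** Let $\nu$ be the law on $\{0,\dots,2m\}$ with $\nu\{j,\dots,2m\}=p^j$. Attach independent variables $Y_z$ with law $\nu$ to the vertices, and set
$$\psi(x)=\max_z\big(Y_z-d_H(x,z)\big).$$
Then $0\le\psi\le2m$, and $\psi$ changes by at most 1 along an edge of $H$. The value $\psi(x)$ depends only on those $Y_z$ with $d_H(x,z)<2m$. For $1\le j\le2m$,
$$p^j\le P\{\psi(x)\ge j\}\le\sum_{r\ge0}h^rp^{j+r}=\tfrac43p^j\le p^{j-1}. \tag{6.2}$$
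Thus $\psi(x)$ lies stochastically between $Y_x$ and $Y_x+1$. The quantile coupling, carried out with an independent uniform variable at each vertex, gives a variable $u(x)$ with law exactly $\nu$ and
$$\psi(x)-1\le u(x)\le\psi(x). \tag{6.3}$$

Take $D$ independent copies $(\psi_t,u_t)$ of this construction. The *label* of $x$ is $U(x)=(u_1(x),\dots,u_D(x))\in\Omega$. It has law $\nu^D$. Vertices at mutual $H$-distance at least $4m$ have independent labels.

Form $H'$ by adding to $H$ every pair $x\ne y$ such that $d_G(x,y)\le\ell$ and $|u_t(x)-u_t(y)|\le1$ for all but at most $2\gamma D$ indices $t$. The degrees of $H'$ are at most $h'$.

**Step 2: proof of (i).** By (6.3), along any edge of $H'$ we have $|\psi_t(x)-\psi_t(y)|\le2$ for all but at most $2\gamma D$ indices. So if $d_{H'}(x,y)<m$, then $\psi_t(x)-\psi_t(y)=2m$ for at most $2m\gamma D=\beta D/2$ indices.

Suppose $d_H(x,y)\ge2m$. The events $Y_x=2m$ and $\psi(y)=0$ are independent, and by (6.2) they occur together with probability at least $\beta$. When they do, $\psi(x)-\psi(y)=2m$. Hoeffding's inequality and (6.1) now give
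$$P\{d_{H'}(x,y)<m\}\le e^{-\beta^2D/2}\le\xi.$$

**Step 3: labels along a path are well spread.** Call two points of $\Omega$ *near* if they differ in at most $\gamma D$ coordinates. A point is near a set if it is near one of its members.

Let $Z\subset\Omega$ have $\nu^D(Z)\ge\zeta$, and let $J$ be the Hamming distance to $Z$ from a point with law $\nu^D$. The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Chapter 3) gives $\operatorname{Var}J\le D$. Since $P\{J=0\}\ge\zeta$, we have $\zeta(EJ)^2\le D$, and so $EJ^2\le2D/\zeta$. Hence
$$\nu^D\{w:\ w\text{ is not near }Z\}\le\kappa. \tag{6.4}$$

Split a path in $G$ with $\ell$ vertices into $2KN$ disjoint pairs of consecutive vertices. A ball of radius $4m$ in $H$ has at most $K$ points. So we can greedily select $N$ pairs $(x_i,y_i)$ such that the $x_i$ are at mutual $H$-distance at least $4m$, and likewise the $y_i$. Make this selection without reference to the labels.

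Call the path *well spread* if, for every $Z$ with $\nu^D(Z)\ge\zeta$, more than half of the labels $U(x_i)$ are near $Z$, and so are more than half of the labels $U(y_i)$. By independence and (6.4), a given path fails this condition with probability at most $2\cdot2^{|\Omega|}\,2^N\kappa^{N/2}$.

At most $a^\ell$ paths start at a given vertex. By (6.1), the probability that one of them fails is at most
$$2^{|\Omega|+1}\big(2a^{4K}\sqrt\kappa\big)^N\le\xi.$$
It remains to prove that a well spread path is $(H',m)$-flat.

**Step 4: a Poincaré inequality.** Write $\nu_j=\nu\{j\}$, and note that $\nu_{j+1}\le\nu_j/3$. Consider the Markov chain on $\{0,\dots,2m\}$ which moves from $j\ge1$ to $j-1$ with probability $1/4$, moves from $j<2m$ to $j+1$ with probability $\nu_{j+1}/(4\nu_j)$, and otherwise stays put. It is reversible for $\nu$. It holds with probability at least $1/2$, so its eigenvalues are nonnegative. Its Dirichlet form is
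$$\mathcal E(g)=\tfrac14\sum_{j\ge1}\nu_j\big(g(j)-g(j-1)\big)^2.$$
If $g(0)=0$, the triangle inequality in $L_2(\nu)$ gives $\|g\|\le2\sqrt{\mathcal E(g)}+\|g\|/\sqrt3$. Hence $\operatorname{Var}_\nu g\le24\,\mathcal E(g)$ for every $g$, and the second eigenvalue is at most $23/24$.

Now move all $D$ coordinates at once, independently. The eigenvalues of this chain are products of those of the first, so the same bound holds. Let $w$ have law $\nu^D$, let $w'$ be one step from $w$, and let $w''$ be an independent copy of $w$. For every real function $g$ on $\Omega$,
$$E\big(g(w)-g(w'')\big)^2\le24\,E\big(g(w)-g(w')\big)^2.$$
Apply this to indicators, use $|b-c|=\int(1_{b>t}-1_{c>t})^2\,dt$, and integrate. For every map $\Phi$ from $\Omega$ into an $L_1$ space, we get
$$E\|\Phi(w)-\Phi(w'')\|_1\le24\,E\|\Phi(w)-\Phi(w')\|_1. \tag{6.5}$$

**Step 5: well spread paths are flat.** Let $\phi$ be defined on a well spread path, with $\|\phi(x)-\phi(y)\|_1\le\min(d_{H'}(x,y),m)$. Let $\Omega_0$ be the set of points near the label of some vertex of the path. No label on the path is near $\Omega\setminus\Omega_0$, so this set has measure less than $\zeta$.

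For $w\in\Omega_0$, let $v(w)$ be a vertex of the path whose label is near $w$. For other $w$, let $v(w)$ be any vertex of the path. Put $\Phi(w)=\phi(v(w))$.

Suppose $w,w'\in\Omega_0$ differ by at most 1 in each coordinate. Then $v(w)$ and $v(w')$ are equal or adjacent in $H'$, so $\|\Phi(w)-\Phi(w')\|_1\le1$. In every case this distance is at most $m$. Therefore
$$E\|\Phi(w)-\Phi(w')\|_1\le1+2\zeta m=\tfrac32 .$$
By (6.5), there is a point $c$ with $E\|\Phi(w)-c\|_1\le36$. By Markov's inequality, the set
$$Z=\{w\in\Omega_0:\ \|\Phi(w)-c\|_1\le72\}$$
has measure at least $\frac12-\zeta\ge\zeta$.

Since the path is well spread, there is an index $i$ for which both $U(x_i)$ and $U(y_i)$ are near $Z$. If $U(x_i)$ is near $w\in Z$, then $x_i$ is equal or adjacent in $H'$ to $v(w)$. So $\|\phi(x_i)-c\|_1\le73$, and the same holds for $y_i$. Thus the consecutive vertices $x_i,y_i$ satisfy $\|\phi(x_i)-\phi(y_i)\|_1\le146$. $\square$
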